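\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}[1]{\par\noindent\textup{#1}\quad}

\begin{document}
\title[An optimal distance reduction step]{An optimal distance reduction step for the von Neumann algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The von Neumann algorithm for a conic problem in $\R^{m}$ can converge sublinearly when the origin is on the boundary of the underlying convex set. Pang obtained a linear rate for $m=2$ by projecting onto the convex hull of earlier points, and left open both higher dimensions and the effect of limiting the number of stored points. We give a distance reduction step that stores $O(m)$ points, is never worse than the von Neumann step, and converges at the rate $e^{-ci/m}$ on every compact convex set in every dimension. This rate is optimal up to the absolute constant $c$. The result extends to the Frank--Wolfe algorithm for every smooth convex function, without strong convexity. We also determine exactly how many points must be stored when the oracle may return any violated constraint. With $m$ points, an explicit aggregation rule gives a polynomial algorithm. With $m-1$ points, no rule improves on the worst case of the von Neumann algorithm.
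\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $A\in\R^{m\times n}$, let $K\subset\R^{n}$ be a closed convex cone with interior, and let $\bar{u}$ be an interior point of the dual cone $K^{*}$. Exactly one of the systems
\begin{subequations}\label{eq:pair}
\begin{gather}
A^{T}y\in\intr(K^{*}),\label{eq:dual}\\
Ax=0,\quad\bar{u}^{T}x=1,\quad x\in K\label{eq:primal}
\end{gather}
\end{subequations}
has a solution. Which one it is depends on whether the compact convex set
\begin{equation}\label{eq:S}
S=\{Ax:\bar{u}^{T}x=1,\ x\in K\}
\end{equation}
contains the origin. We access $S$ in one of two ways. Given $y\in\R^{m}$, the \emph{exact oracle} returns a minimizer of $y^{T}s$ over $s\in S$. The \emph{weak oracle} returns an arbitrary $s\in S$ with $y^{T}s\le0$, or reports that there is none, in which case $y$ solves \eqref{eq:dual}.

The von Neumann algorithm calls the oracle at its iterate $y_{i}\in S$ and receives $s_{i+1}$. Its distance reduction step then moves to the point of $[y_{i},s_{i+1}]$ nearest to $0$. Dantzig \cite{Dan92} showed that $\|y_{i}\|=O(1/\sqrt{i})$ until a solution of \eqref{eq:dual} is found. Epelman and Freund \cite{EF00} treated general cones, and proved a linear rate when $0\in\intr(S)$. Their rate degenerates as $0$ approaches $\partial S$.

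More generally, consider the problem
\begin{equation}\label{eq:P}
f^{*}=\min\{f(y):y\in S\},
\end{equation}
where $S\subset\R^{m}$ is any compact convex set and $f$ is smooth and convex. The von Neumann algorithm is the case $f=\|\cdot\|^{2}$ of the Frank--Wolfe algorithm \cite{FW56}. That algorithm and its corrective variants \cite{Hol74,Wol76} share three properties.
\begin{enumerate}
\item[(a)] The oracle is called once per iteration, at the gradient of $f$ at the current iterate.
\item[(b)] Each iterate is a convex combination of $y_{0}$ and the answers received.
\item[(c)] Each step decreases $f$ at least as much as a standard step toward the latest answer.
\end{enumerate}

Pang \cite{Pan14} studied the variant for \eqref{eq:pair} that projects $0$ onto the convex hull of a list $C_{i}$ of stored points, and merges points when the list is too long. With the exact oracle and no merging, he proved finite termination if $0\in\intr(S)$, and linear convergence if $0\in\partial S$ and $m=2$. The second result is unusual in that its rate does not depend on the shape of $S$. He left two questions open \cite[Remark 4.6 and Section 6]{Pan14}: what can be achieved for $m>2$, and what can be achieved when $|C_{i}|$ is limited?

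Other linear rates for Frank--Wolfe variants rely on additional structure. For polytopes, see \cite{GH16,LJ15,PRS16,BS17}. These rates need a growth condition on $f$, and involve geometric constants that can be arbitrarily bad even when $m=2$. For nonpolyhedral sets, the fully corrective method is known to converge linearly under nondegeneracy conditions at the solution \cite{BCFW24}.

One can dispense with such structure by giving up (a) and (c). Rescaling algorithms \cite{DV08,BFV09,DVZ20} solve conic systems in polynomially many iterations by changing the inner product, and hence the direction given to the oracle. Cutting plane methods \cite{TKE88,Vai96,LSW15}, applied in the space of directions, need $O(m\log(m/\epsilon))$ calls for accuracy $\epsilon$. Recently, Halbey, Welzel and Pokutta \cite{HWP26} solved \eqref{eq:P} with $O(m^{2}\log m\log(m/\epsilon))$ calls to the exact oracle, while also allowing nonsmooth $f$ and bounding the number of evaluations of $f$. Their method uses the freedom to call the oracle in arbitrary directions; see \cite{Pok26} for the distinction between such methods and those restricted to gradients. We know of no earlier method with properties (a)--(c) that has been shown to converge linearly on all compact convex sets when $m\ge3$.

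\subsection{Contributions of this paper}

We show that properties (a)--(c) cost only a constant factor in the number of oracle calls. Algorithm \ref{alg:A} has all three, stores at most $100(m+1)$ points, and solves \eqref{eq:P} to a certified relative accuracy $\epsilon$ in $O(m\log(m/\epsilon))$ iterations (Theorem \ref{thm:main}). This holds for every compact convex $S$ and every convex $f$ with Lipschitz gradient.

For \eqref{eq:pair}, the weak oracle suffices. If $S$ lies in the unit ball, then
\[
\|y_{i}\|\le\min\big\{(i+1)^{-1/2},\ 6e^{-ci/m}\big\}
\]
for an absolute constant $c>0$. When \eqref{eq:dual} is feasible, it is solved in $O(m\log(2/\rho))$ iterations, where $\rho=\dist(0,S)$ (Corollary \ref{cor:vN}). The order $i/m$ of the exponent is optimal, even for deterministic methods that call the exact oracle in arbitrary directions (Proposition \ref{prop:lower}).

We also determine how many points must be stored. For the weak oracle and small $\epsilon$, the number of iterations that the best rule needs to reach $\|y_{i}\|\le\epsilon$ in the worst case is as follows.
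\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Stored points & Iterations & Reference\\
\hline\hline
at most $m-1$ & $\Theta(1/\epsilon^{2})$ & Proposition \ref{prop:few}\\
\hline
$m$ & $O(m^{3}\log(m/\epsilon))$ & Theorem \ref{thm:B}\\
\hline
at least $100(m+1)$ & $\Theta(m\log(1/\epsilon))$ & Corollary \ref{cor:vN}, Proposition \ref{prop:lower}\\
\hline
\end{tabular}
\end{center}

These results come from changing the distance reduction step, and are not statements about the projection onto $\conv(C_{i})$. Among the convex combinations that are at least as good as the classical step, we choose one that balances a small value of $f$ against a wide spread of the weights. With the weak oracle, some such change is necessary (Remark \ref{rem:greedy}).

Several ingredients are borrowed. Our measure of spread is the determinant maximization of Lewis \cite{Lew78}. The potential function follows Karmarkar \cite{Kar84}, with lower bounds updated in the spirit of \cite{TB86}. The gain in spread is a primal counterpart of the volume decrease in the method of inscribed ellipsoids \cite{TKE88}, and removing points of small weight follows Vaidya \cite{Vai96}. Well-centered suboptimal solutions are used for column generation in \cite{GGM13}. The analytic center method of \cite{NV99} also places its queries in the cone generated by earlier answers, with a bound polynomial in $1/\epsilon$. The aggregation rule of Section \ref{sec:memory} is a polar form of the update in the simplices method of Yamnitsky and Levin \cite{YL82}.

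\subsection{Notation}

We use the following notation throughout. Logarithms are natural.
\begin{description}
\item[$q$] The number $m+1$.
\item[$\hat{c}$] The vector $(c,1)\in\R^{q}$, for $c\in\R^{m}$.
\item[$e_{j}$, $\one$] The $j$th coordinate vector, and the vector of ones.
\item[$\|\cdot\|$, $\|\cdot\|_{F}$] The Euclidean and Frobenius norms.
\item[$C\lambda$] The point $\sum_{j}\lambda_{j}c_{j}$, for a list $C=(c_{1},\dots,c_{p})$, which we identify with a matrix.
\end{description}
A \emph{weight vector} is a vector $\lambda\ge0$ with $\one^{T}\lambda=1$.

\section{Algorithm}

We state the algorithm for \eqref{eq:P}, and then explain its steps. Let $D,L,G>0$ be such that the diameter of $S$ is at most $D$, and
\[
\|\nabla f(y)-\nabla f(z)\|\le L\|y-z\|\quad\text{and}\quad\|\nabla f(y)\|\le G\quad\text{for all }y,z\in S.
\]
Only $D$ needs to be known.

\begin{defn}\label{def:W}
(Spread) Let $C=(c_{1},\dots,c_{p})$ be a list of points of $S$, let $\lambda$ be a weight vector, and let $\delta>0$. The \emph{generators} of $(C,\lambda,\delta)$ are the vectors
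\[
a_{j}=\lambda_{j}\hat{c}_{j}\quad(1\le j\le p),\qquad a_{p+j}=\delta e_{j}\quad(1\le j\le m)
\]
in $\R^{q}$. The \emph{spread} is
\begin{equation}\label{eq:W}
W_{\delta}(C,\lambda)=\max\Big\{\det P:P=\sum_{j=1}^{p+m}a_{j}v_{j}^{T},\ v_{j}\in\R^{q},\ \|v_{j}\|\le1\Big\}.
\end{equation}
For a maximizer $P$, the numbers $\omega_{j}=\|P^{-1}a_{j}\|$ are the \emph{Lewis weights}.
\end{defn}

The last $m$ generators keep the spread positive when $\conv(C)$ has no interior. They never enter an iterate.

\begin{algorithm}\label{alg:A}
(Algorithm for problem \eqref{eq:P}) Given $y_{0}\in S$ and $\ell_{0}\le f^{*}$, this algorithm generates points $y_{i}\in S$ and lower bounds $\ell_{i}\le f^{*}$. Put $\delta_{i}=De^{-i/(400q)}$.
\smallskip
\lin{01}Set $C_{0}=(y_{0})$, $\lambda^{(0)}=(1)$ and $i=0$.
\lin{02}While $f(y_{i})>\ell_{i}$
\lin{03}\quad Find $s_{i+1}\in S$ and $\ell_{i+1}\in[\ell_{i},f^{*}]$ such that
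\begin{equation}\label{eq:oracle}
\nabla f(y_{i})^{T}(y_{i}-s_{i+1})\ge f(y_{i})-\ell_{i+1}.
\end{equation}
\lin{04}\quad Find $\gamma_{i}\in[0,1]$ such that, with $z_{i}=y_{i}+\gamma_{i}(s_{i+1}-y_{i})$,
\begin{equation}\label{eq:step}
\begin{gathered}
f(z_{i})-\ell_{i+1}\le(1-\gamma_{i})^{1/3}\big(f(y_{i})-\ell_{i+1}\big),\\
\gamma_{i}\ge\min\Big\{\frac{1}{2},\ \frac{f(y_{i})-\ell_{i+1}}{LD^{2}}\Big\}.
\end{gathered}
\end{equation}
\lin{05}\quad\textbf{(Aggregation)} Copy $C_{i}$ to $C_{i+1}$. If it has $100q$ points, take the two
\lin{06}\qquad with the smallest Lewis weights for $(C_{i},\lambda^{(i)},\delta_{i})$, and replace them
\lin{07}\qquad by their $\lambda^{(i)}$-weighted mean.
\lin{08}\quad Append $s_{i+1}$ to $C_{i+1}$.
\lin{09}\quad\textbf{(Distance reduction)} Let $\lambda^{(i+1)}$ be a weight vector solving
\begin{equation}\label{eq:sub}
\min_{\lambda}\ \frac{\big(f(C_{i+1}\lambda)-\ell_{i+1}\big)^{3q}}{W_{\delta_{i+1}}(C_{i+1},\lambda)}\quad\text{s.t.}\quad f(C_{i+1}\lambda)\le f(z_{i}).
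\end{equation}
\lin{10}\quad Set $y_{i+1}=C_{i+1}\lambda^{(i+1)}$ and $i\leftarrow i+1$.
\lin{11}end while
\end{algorithm}

\begin{rem}\label{rem:FW}
(Choice of $s_{i+1}$ and $\gamma_{i}$) One can start with $\ell_{0}=f(y_{0})-D\|\nabla f(y_{0})\|$. Let $s_{i+1}$ be the answer of the exact oracle at $\nabla f(y_{i})$, and let $\Gamma$ be the left side of \eqref{eq:oracle}. Convexity gives $f(y_{i})-\Gamma\le f^{*}$, so line 3 holds with $\ell_{i+1}=\max\{\ell_{i},f(y_{i})-\Gamma\}$.

In line 4, one can take the Armijo step, that is, the largest $\gamma\in[0,\frac12]$ with $f(y_{i}+\gamma(s_{i+1}-y_{i}))\le f(y_{i})-\gamma\Gamma/2$. The first condition in \eqref{eq:step} holds because $1-\gamma/2\le(1-\gamma)^{1/3}$ on $[0,\frac12]$. The second holds because every $\gamma\in[0,\frac12]$ with $\gamma\le\Gamma/(LD^{2})$ passes the Armijo test.
\end{rem}

\begin{rem}\label{rem:vN}
(The von Neumann setting) For \eqref{eq:pair}, take $f=\|\cdot\|^{2}$ and $\ell_{i}=0$ for all $i$. Any answer of the weak oracle at $y_{i}$ satisfies \eqref{eq:oracle}. If there is no answer, we exit with a solution of \eqref{eq:dual}. For $z_{i}$, take the von Neumann step, which has
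\[
\gamma_{i}=\frac{y_{i}^{T}(y_{i}-s_{i+1})}{\|y_{i}-s_{i+1}\|^{2}}\in\Big[\frac{\|y_{i}\|^{2}}{D^{2}},1\Big]
\quad\text{and}\quad
\|z_{i}\|^{2}=z_{i}^{T}y_{i}\le(1-\gamma_{i})\|y_{i}\|^{2}.
\]
Thus \eqref{eq:step} holds with $L=2$. Taking the same convex combinations of preimages under $A$ gives $x_{i}\in K$ with $\bar{u}^{T}x_{i}=1$ and $Ax_{i}=y_{i}$.
\end{rem}

\subsection{Aggregation strategy}

The merging operation in lines 5--7 is that of \cite[Remark 2.6]{Pan14}, and only the choice of the pair is new. If both coefficients vanish, either point can serve as their mean. Merging keeps $y_{i}$ in the convex hull, so $z_{i}\in\conv(C_{i+1})$ and \eqref{eq:sub} is feasible. The next result explains the choice of the pair. Part (3) is due to Lewis \cite{Lew78}.

\begin{prop}\label{prop:W}
(Properties of the spread) In the setting of Definition \ref{def:W}:
\begin{enumerate}
\item $W_{\delta}(C,\lambda)\ge\delta^{m}$. If $\delta\le D/2$, then $W_{\delta}(C,\lambda)\le D^{m}$.
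\item If $\kappa\in(0,1]$, $\mu\ge\kappa\lambda$ and $\delta'\ge\kappa\delta$, then $W_{\delta'}(C,\mu)\ge\kappa^{q}W_{\delta}(C,\lambda)$.
\item There are unit vectors $u_{j}$ with $P^{-1}a_{j}=\omega_{j}u_{j}$ and $\sum_{j=1}^{p+m}\omega_{j}u_{j}u_{j}^{T}=I$. In particular, $\sum_{j}\omega_{j}=q$.
\item The function $\lambda\mapsto W_{\delta}(C,\lambda)^{1/q}$ is continuous and concave.
\end{enumerate}
\end{prop}

\begin{proof}
Taking $v_{j}=e_{q}$ for $j\le p$ and $v_{p+j}=e_{j}$ gives a triangular matrix with determinant $\delta^{m}$. Next, for any matrix $T$, the singular values of $TP$ sum to at most $\sum_{j}\|Ta_{j}\|$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
|\det T|\,W_{\delta}(C,\lambda)\le\Big(\frac{1}{q}\sum_{j}\|Ta_{j}\|\Big)^{q}.
\end{equation}
For the map $T(c,t)=((c-tc_{1})/D,\,t)$ and $\delta\le D/2$, we have $\det T=D^{-m}$ and $\sum_{j}\|Ta_{j}\|\le\sqrt{2}+m/2\le q$. This proves (1).

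For (2), shortening the vectors $v_{j}$ shows that $\kappa P$ is feasible in \eqref{eq:W} for $(C,\mu,\delta')$.

For (3), replacing one optimal $v_{j}$ by $v$ multiplies $\det P$ by $1+(v-v_{j})^{T}P^{-1}a_{j}$. Hence $v_{j}=P^{-1}a_{j}/\omega_{j}$ whenever $a_{j}\ne0$. Put $u_{j}=v_{j}$ in that case, and let $u_{j}$ be any unit vector otherwise. Then $I=P^{-1}P=\sum_{j}\omega_{j}u_{j}u_{j}^{T}$.

Continuity in (4) is clear from \eqref{eq:W}. By (3), equality holds in \eqref{eq:amgm} for multiples of $P^{-1}$. So $W_{\delta}(C,\lambda)^{1/q}$ is the minimum of $\frac1q\sum_{j}\|Ta_{j}\|$ over $\det T=1$, which is a minimum of affine functions of $\lambda$.
\end{proof}

By (3), the Lewis weights of the two merged points sum to at most $1/50$. We shall see that merging therefore costs less spread than a new point contributes.

\subsection{The distance reduction problem}

Problem \eqref{eq:sub} has a solution by compactness. The $3q$th root of its objective is a nonnegative convex function divided by a positive concave one, so its sublevel sets are convex. It has $O(m)$ variables, and involves neither $S$ nor the oracle. As is customary for corrective methods, we assume that it is solved exactly, and we count oracle calls. Section \ref{sec:memory} gives a method for \eqref{eq:pair} that only solves linear equations.

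\section{Analysis of Algorithm \ref{alg:A}}

In this section, we prove our main result and then apply it to \eqref{eq:pair}. We have not tried to optimize the constants.

\begin{thm}\label{thm:main}
(Linear convergence on every compact convex set) Let
\[
M=\max\{LD^{2},\ GD,\ f(y_{0})-\ell_{0}\}.
\]
Every iterate $y_{k}$ of Algorithm \ref{alg:A} satisfies
\[
f(y_{k})-f^{*}\le f(y_{k})-\ell_{k}\le20\sqrt{m+1}\,M\exp\Big(-\frac{k}{2200(m+1)}\Big).
\]
\end{thm}

The idea is that the new point can be given a substantial Lewis weight while the iterate hardly moves, by adjusting the other coefficients. The optimality of the previous coefficients in \eqref{eq:sub} ensures that this adjustment loses no spread to first order.

\begin{proof}
The numbers $\Delta_{i}=f(y_{i})-\ell_{i}$ are nonincreasing, because $f(y_{i+1})\le f(z_{i})\le f(y_{i})$ and $\ell_{i+1}\ge\ell_{i}$. We may assume $\Delta_{k}>0$. Put
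\[
\epsilon=\frac{\Delta_{k}}{2M}\le\frac12,\qquad\zeta=\frac{\epsilon^{4}M}{81},\qquad i_{0}=\Big\lceil1600q\log\frac{10\sqrt{q}}{\epsilon}\Big\rceil.
\]
We have to show that
\begin{equation}\label{eq:goal}
k\le2200q\log(10\sqrt{q}/\epsilon),
\end{equation}
so we may also assume $k>i_{0}$. For $i_{0}\le i<k$, we have $f(y_{i})-\ell_{i+1}\ge f(z_{i})-\ell_{i+1}\ge\Delta_{k}$. Together with \eqref{eq:step} and the definition of $\delta_{i}$, this gives
\begin{equation}\label{eq:range}
\Delta_{i}\ge\epsilon M,\qquad\epsilon\le\gamma_{i}<1,\qquad\delta_{i}\le\frac{\epsilon^{4}D}{10^{4}q^{2}}.
\end{equation}
Define
\[
W_{i}=W_{\delta_{i}}(C_{i},\lambda^{(i)})\quad\text{and}\quad\Phi_{i}=3q\log\Delta_{i}-\log W_{i}.
\]
Call iteration $i$ \emph{productive} if $\Phi_{i+1}\le\Phi_{i}-0.05$. Call $y_{i}$ \emph{tight} if $f(y_{i})\le\zeta+\min\{f(y):y\in\conv(C_{i})\}$.

Fix $i$ with $i_{0}\le i<k$. Write $C_{i}=(c_{1},\dots,c_{p})$, and abbreviate $y_{i}$, $z_{i}$, $s_{i+1}$, $\gamma_{i}$, $\lambda^{(i)}$ and $\nabla f(y_{i})$ to $y$, $z$, $s$, $\gamma$, $\lambda$ and $g$. Let $a_{j}$, $P$, $\omega_{j}$ and $u_{j}$ belong to $(C_{i},\lambda,\delta_{i})$ as in Proposition \ref{prop:W}(3), where $P$ is the maximizer used in line 6 if that line is executed. Let $J$ be the set of the two merged indices, or $J=\emptyset$ if nothing is merged. Put
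\[
E=\sum_{j\in J}\omega_{j}u_{j}u_{j}^{T},\qquad H=I-E,\qquad r=\|P^{-1}\hat{s}\|,\qquad u=P^{-1}\hat{s}/r.
\]
Since $E\succeq0$ and $\tr E\le\frac1{50}$, we have $\det H\ge\frac{49}{50}$ and $I\preceq H^{-1}\preceq\frac{50}{49}I$.

We use two observations about a weight vector $\mu$ for $C_{i+1}$. First, if $a_{j}'$ are the generators of $(C_{i+1},\mu,\delta_{i})$ and $\|v_{j}\|\le1$, then
\begin{equation}\label{eq:test}
W_{\delta_{i}}(C_{i+1},\mu)\ge W_{i}\det\Big(\sum_{j}P^{-1}a_{j}'v_{j}^{T}\Big).
\end{equation}
Second, suppose that for some $\eta\in\R$,
\begin{equation}\label{eq:competitor}
f(C_{i+1}\mu)\le f(z)\quad\text{and}\quad W_{\delta_{i}}(C_{i+1},\mu)\ge e^{\eta}(1-\gamma)^{q}W_{i}.
\end{equation}
Then $\mu$ is feasible for \eqref{eq:sub}. By Proposition \ref{prop:W}(2), replacing $\delta_{i}$ by $\delta_{i+1}$ lowers the logarithm of the spread by at most $1/400$. The factor $(1-\gamma)^{q}$ is canceled by the first condition in \eqref{eq:step}. Hence \eqref{eq:competitor} implies
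\begin{equation}\label{eq:decrease}
\Phi_{i+1}-\Phi_{i}\le3q\log\frac{f(y)-\ell_{i+1}}{\Delta_{i}}-\eta+\frac{1}{400}\le-\eta+\frac1{400}.
\end{equation}

\textbf{Claim 1: We always have $\Phi_{i+1}\le\Phi_{i}+0.023$. Iteration $i$ is productive unless}
\begin{equation}\label{eq:hard}
r<1/\epsilon\quad\text{and}\quad f(y)-\ell_{i+1}>\Delta_{i}/2.
\end{equation}

Let $\mu$ be the natural representation of $z$. It gives the coefficient $\gamma$ to $s$, the coefficient $(1-\gamma)\lambda_{j}$ to each unmerged $c_{j}$, and $(1-\gamma)\sum_{j\in J}\lambda_{j}$ to the merged point. In \eqref{eq:test}, use the vector $u_{j}$ for each unmerged $c_{j}$, the vector $0$ for the merged point, $(1-\gamma)u$ for $s$, and $(1-\gamma)u_{p+j}$ for the generator $\delta_{i}e_{j}$. The resulting matrix is $(1-\gamma)(H+\gamma r\,uu^{T})$, and
\[
\det(H+\gamma r\,uu^{T})=(1+\gamma r\,u^{T}H^{-1}u)\det H\ge\tfrac{49}{50}(1+\epsilon r).
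\]
So \eqref{eq:decrease} gives
\[
\Phi_{i+1}-\Phi_{i}\le3q\log\frac{f(y)-\ell_{i+1}}{\Delta_{i}}-\log(1+\epsilon r)+0.023.
\]
If \eqref{eq:hard} fails, the right side is at most $0.023-\log2$. This proves the claim.

\smallskip
In Claims 2--4, we assume \eqref{eq:hard}. For $1\le j\le p+m$, set $\alpha_{j}=u_{j}^{T}H^{-1}u$ if $j\notin J$, and $\alpha_{j}=0$ if $j\in J$. Since $H=\sum_{j\notin J}\omega_{j}u_{j}u_{j}^{T}$, we have
\begin{equation}\label{eq:alpha}
|\alpha_{j}|\le\tfrac{50}{49},\qquad\sum_{j}\omega_{j}\alpha_{j}^{2}=u^{T}H^{-1}u\le\tfrac{50}{49},\qquad\sum_{j}\alpha_{j}\omega_{j}u_{j}=u.
\end{equation}
Multiplying the last identity by $P$ gives $\sum_{j}\alpha_{j}a_{j}=\hat{s}/r$. In other words,
\begin{equation}\label{eq:expand}
\sum_{j\le p}\alpha_{j}\lambda_{j}=\frac1r\quad\text{and}\quad\sum_{j\le p}\alpha_{j}\lambda_{j}c_{j}=\frac{s}{r}-h,
\end{equation}
where $h=\delta_{i}(\alpha_{p+1},\dots,\alpha_{p+m})$. We have $\|h\|\le\frac{50}{49}\sqrt{m}\,\delta_{i}\le q\delta_{i}$, so \eqref{eq:range} and \eqref{eq:hard} give
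\begin{equation}\label{eq:h}
G\|h\|\le\frac{\epsilon^{4}M}{10^{4}q}\le\frac{\Delta_{i}}{6r}.
\end{equation}
Put
\[
d=\sum_{j\le p}\alpha_{j}\lambda_{j}(c_{j}-y)=\frac{s-y}{r}-h\quad\text{and}\quad F=\sum_{j\le p}\alpha_{j}\omega_{j}u_{j}u_{j}^{T}.
\]
By \eqref{eq:oracle}, \eqref{eq:hard} and \eqref{eq:h},
\begin{equation}\label{eq:descent}
g^{T}d\le-\frac{\Delta_{i}}{2r}+\frac{\Delta_{i}}{6r}=-\frac{\Delta_{i}}{3r}<-\frac{\epsilon^{2}M}{3}.
\end{equation}

\textbf{Claim 2: The point $y_{i}$ is not tight.}

Suppose that it is. For $j\le p$ and $t\in[0,1]$, we then have
\[
-\zeta\le f(y+t(c_{j}-y))-f(y)\le t\,g^{T}(c_{j}-y)+Mt^{2}/2.
\]
Taking $t=\sqrt{2\zeta/M}$ gives $g^{T}(c_{j}-y)\ge-\sqrt{2M\zeta}$. Since $\sum_{j}\lambda_{j}g^{T}(c_{j}-y)=0$, it follows that $\sum_{j}\lambda_{j}|g^{T}(c_{j}-y)|\le2\sqrt{2M\zeta}$. Therefore
\[
|g^{T}d|\le\tfrac{50}{49}\cdot2\sqrt{2M\zeta}<3\sqrt{M\zeta}=\epsilon^{2}M/3,
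\]
which contradicts \eqref{eq:descent}.

\smallskip
\textbf{Claim 3: $\tr F\le0$.}

For small $t\ge0$, let $\lambda_{j}(t)=\lambda_{j}(1+t\alpha_{j})/(1+t/r)$. By \eqref{eq:expand}, this is a weight vector for $C_{i}$, and
\[
C_{i}\lambda(t)=y+\frac{t}{1+t/r}\,d.
\]
By \eqref{eq:descent}, we have $f(C_{i}\lambda(t))\le f(y)$ for small $t\ge0$. So $\lambda(t)$ is feasible for the instance of \eqref{eq:sub} that produced $\lambda$. In \eqref{eq:W}, choose $v_{j}=u_{j}$ for $j\le p$ and $v_{j}=u_{j}/(1+t/r)$ for $j>p$. This gives
\[
W_{\delta_{i}}(C_{i},\lambda(t))\ge(1+t/r)^{-q}\det(I+tF)\,W_{i}.
\]
The optimality of $\lambda$ now implies
\[
0\le3q\log\frac{f(C_{i}\lambda(t))-\ell_{i}}{\Delta_{i}}+q\log(1+t/r)-\log\det(I+tF),
\]
with equality at $t=0$. Taking the right derivative at $t=0$ and using \eqref{eq:descent}, we get $\tr F\le3q\,g^{T}d/\Delta_{i}+q/r\le0$.

\smallskip
\textbf{Claim 4: Either iteration $i$ is productive or $y_{i+1}$ is tight.}

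Let $\mu'$ give the coefficient $1/(5r)$ to $s$, the coefficient $(1-\alpha_{j}/5)\lambda_{j}$ to each unmerged $c_{j}$, and $\sum_{j\in J}\lambda_{j}$ to the merged point. By \eqref{eq:alpha} and \eqref{eq:expand}, $\mu'$ is a weight vector and $C_{i+1}\mu'=y+h/5$. In \eqref{eq:test}, use $u$ for $s$, use $0$ for the merged point, and use the corresponding $u_{j}$ for every other generator. We obtain
\[
W_{\delta_{i}}(C_{i+1},\mu')\ge W_{i}\det(I+X),\quad\text{where }X=\tfrac15uu^{T}-\tfrac15F-E.
\]
From $\alpha_{j}\alpha_{l}\le(\alpha_{j}^{2}+\alpha_{l}^{2})/2$ and $\sum_{l\le p}\omega_{l}(u_{j}^{T}u_{l})^{2}\le1$, we get
\[
\|F\|_{F}^{2}=\sum_{j,l\le p}\alpha_{j}\alpha_{l}\omega_{j}\omega_{l}(u_{j}^{T}u_{l})^{2}\le\sum_{j\le p}\omega_{j}\alpha_{j}^{2}\le\tfrac{50}{49}.
\]
Thus the symmetric matrix $X$ has $\|X\|_{F}\le0.43$, and its eigenvalues are at least $-\frac14$. Claim 3 gives $\tr X\ge0.18$. Since $\log(1+x)\ge x-\frac23x^{2}$ for $x\ge-\frac14$,
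\[
\log\det(I+X)\ge0.18-\tfrac23(0.43)^{2}\ge0.056.
\]
Let $\mu''$ be $(1-\gamma)\mu'$ with $\gamma$ added to the coefficient of $s$. Then $C_{i+1}\mu''=z+(1-\gamma)h/5$, so $f(C_{i+1}\mu'')\le f(z)+G\|h\|/5$.

The vector $\mu''$ may just fail to be feasible for \eqref{eq:sub}. Suppose that $y_{i+1}$ is not tight. Then some weight vector $\nu$ has $f(C_{i+1}\nu)<f(y_{i+1})-\zeta\le f(z)-\zeta$. Put $\mu=(1-\tau)\mu''+\tau\nu$, where $\tau=1/(400q)$. By convexity and \eqref{eq:h},
\[
f(C_{i+1}\mu)\le f(z)+\frac{\epsilon^{4}M}{50000q}-\frac{\epsilon^{4}M}{32400q}\le f(z).
\]
Also $\mu\ge(1-\tau)(1-\gamma)\mu'$ and $q\log(1-\tau)\ge-0.003$. By Proposition \ref{prop:W}(2), condition \eqref{eq:competitor} holds with $\eta=0.053$. So the iteration is productive by \eqref{eq:decrease}, and the claim is proved.

\smallskip
We now combine the claims. If iteration $i$ is not productive, then $y_{i+1}$ is tight by Claims 1 and 4. If $i+1<k$, then Claims 1 and 2 show that iteration $i+1$ is productive. Hence any two consecutive iterations among $i_{0},\dots,k-1$ decrease $\Phi$ by at least $0.05-0.023>\frac1{40}$. On the other hand, Proposition \ref{prop:W}(1) gives
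\[
\Phi_{i_{0}}-\Phi_{k}\le3q\log\frac1\epsilon+m\log\frac{D}{\delta_{i_{0}}}\le3q\log\frac1\epsilon+\frac{i_{0}}{400}.
\]
It follows that $k\le\frac65i_{0}+240q\log(1/\epsilon)+1$, which implies \eqref{eq:goal}.
\end{proof}

\subsection{The conic problem}

The next result covers the cases $0\in\intr(S)$, $0\in\partial S$ and $0\notin S$ at once.

\begin{cor}\label{cor:vN}
(Convergence for system \eqref{eq:pair}) Suppose that the set $S$ in \eqref{eq:S} lies in the ball of radius $R$ about $0$. Run Algorithm \ref{alg:A} as in Remark \ref{rem:vN}, with the weak oracle and $D=2R$. Then every iterate satisfies
\[
\|y_{i}\|\le R\min\Big\{\frac{1}{\sqrt{i+1}},\ 6\exp\Big(-\frac{i}{6600(m+1)}\Big)\Big\}.
\]
If $\rho=\dist(0,S)>0$, then some $y_{i}$ with $i\le6600(m+1)\log(6R/\rho)$ solves \eqref{eq:dual}.
\end{cor}

\begin{proof}
Since $y_{i}^{T}s_{i+1}\le0$, we have
\[
\|y_{i+1}\|^{2}\le\|z_{i}\|^{2}\le\min_{t\in[0,1]}\big[(1-t)^{2}\|y_{i}\|^{2}+t^{2}R^{2}\big]=(\|y_{i}\|^{-2}+R^{-2})^{-1}.
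\]
This gives $\|y_{i}\|^{2}\le R^{2}/(i+1)$, as in \cite{Dan92}. Theorem \ref{thm:main} applies with $M=8R^{2}$, and gives $\|y_{i}\|^{2}\le160\sqrt{q}\,R^{2}e^{-i/(2200q)}$. For $i\ge q$, the geometric mean of these two bounds with exponents $\frac13$ and $\frac23$ is at most $30R^{2}e^{-i/(3300q)}$. For $i<q$, this last quantity exceeds $R^{2}$. This proves the first statement. The second follows from $\|y_{i}\|\ge\rho$.
\end{proof}

\section{More on the number of stored points}\label{sec:memory}

In this section, we find the least number of stored points that permits a logarithmic dependence on the accuracy. We use the weak oracle, and assume that $m\ge2$ and that $S$ lies in the unit ball.

\begin{defn}\label{def:store}
An algorithm \emph{stores $N$ points} if its queries $y_{i}$ and the answers $s_{i+1}$ satisfy
\[
y_{i}\in\conv(C_{i})\quad\text{and}\quad C_{i+1}\subset\conv(C_{i}\cup\{s_{i+1}\})
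\]
for some sets $C_{i}$ of at most $N$ points, with $C_{0}=\{y_{0}\}$. Its other memory and its computations are unrestricted.
\end{defn}

The von Neumann algorithm stores one point, and the algorithm called $A_{N+1}$ in \cite{Pan14} stores $N$ points. The following algorithm stores $m$ points. Besides the list $C=(c_{1},\dots,c_{m})$, it keeps an invertible matrix $\tilde{C}=(\tilde{c}_{1},\dots,\tilde{c}_{m})$ close to $C$, which is used only to choose coefficients. The coefficients $\lambda_{j}>0$ are now not normalized, and at all times we write
\[
\Lambda=\diag(\lambda),\qquad w=C\lambda,\qquad y=w/\one^{T}\lambda.
\]

\begin{algorithm}\label{alg:B}
(Algorithm with $m$ points) Let $y_{0}\in S$ and $\epsilon\in(0,1)$. Put $\xi=1/(32m)$ and $\delta=\epsilon\xi/m$, and choose $\sigma=\pm1$ with $\sigma\one^{T}y_{0}\ge0$. The algorithm exits if $\|y\|\le\epsilon$ after line 1, 6 or 12.
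\smallskip
\lin{01}Set $c_{j}=y_{0}$, $\tilde{c}_{j}=y_{0}+\sigma\delta e_{j}$ and $\lambda_{j}=1/m$ for $j=1,\dots,m$.
\lin{02}Loop
\lin{03}\quad\textbf{(Distance reduction)} Repeat
\lin{04}\qquad Solve $(I+\Lambda C^{T}C\Lambda)d=\one-\Lambda C^{T}w$.
\lin{05}\qquad If $\|d\|_{\infty}^{2}\le\xi$, set $t=1$. Otherwise set $t=1/(2\max\{1,\|d\|_{\infty}\})$.
\lin{06}\qquad Set $\lambda_{j}\leftarrow(1+td_{j})\lambda_{j}$ for all $j$.
\lin{07}\quad until $t=1$.
\lin{08}\quad Find $s\in S$ with $y^{T}s\le0$. Exit if there is none, or if $s=0$.
\lin{09}\quad\textbf{(Aggregation)} Find $\theta>0$ and $\beta$ with $\tilde{C}\Lambda\beta=\theta s$ and $\|\beta\|_{1}=1/(4m)$.
\lin{10}\quad Let $\beta_{l}$ be a largest entry of $\beta$. Set $\lambda_{j}\leftarrow(1-\beta_{j})\lambda_{j}$ for all $j$.
\lin{11}\quad Set $c_{l}\leftarrow(\lambda_{l}c_{l}+\theta s)/(\lambda_{l}+\theta)$ and $\tilde{c}_{l}\leftarrow(\lambda_{l}\tilde{c}_{l}+\theta s)/(\lambda_{l}+\theta)$.
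\lin{12}\quad Set $\lambda_{l}\leftarrow\lambda_{l}+\theta$.
\lin{13}end loop
\end{algorithm}

Lines 3--7 are Newton's method for $\frac12\|C\lambda\|^{2}-\sum_{j}\log\lambda_{j}$, a function familiar from matrix scaling \cite{KK92}. In contrast with Algorithm \ref{alg:A}, the norm of $y$ need not decrease at every iteration.

\begin{thm}\label{thm:B}
($m$ points suffice) Algorithm \ref{alg:B} stores $m$ points. It finds either a solution of \eqref{eq:dual} or a point of $S$ of norm at most $\epsilon$, using at most $100m^{3}\log(4m/\epsilon)$ calls to the weak oracle and $O(m^{6}\log(m/\epsilon))$ other arithmetic operations.
\end{thm}

\begin{proof}
The first statement is clear from line 11. That line also preserves the bounds $\|\tilde{c}_{j}-c_{j}\|\le\delta$. Consider
\[
\Psi=\tfrac12\|w\|^{2}-\log|\det(\tilde{C}\Lambda)|.
\]
Initially $|\det\tilde{C}|=\delta^{m}(1+\sigma\one^{T}y_{0}/\delta)\ge\delta^{m}$, so $\Psi\le\frac12+m\log(m/\delta)$. The claims below show that $\Psi$ does not increase, so $\tilde{C}$ stays invertible.

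Suppose that $\|y\|>\epsilon$, and put $x=\epsilon\one^{T}\lambda$. Then $\|w\|\ge x$, $|\det\tilde{C}|\le2^{m}$ and $\det\Lambda\le(x/(\epsilon m))^{m}$. Using $m\log(x/m)\le x-m$, we get
\[
\Psi\ge\tfrac12x^{2}-x+m-m\log(2/\epsilon)\ge\tfrac12-m\log(2/\epsilon).
\]
Hence, as long as the algorithm has not exited, the total decrease of $\Psi$ is at most
\begin{equation}\label{eq:budget}
m\log\frac{2m}{\delta\epsilon}=m\log\frac{64m^{3}}{\epsilon^{2}}\le3m\log\frac{4m}{\epsilon}.
\end{equation}
In both claims, we use the inequality $-\log(1+a)\le-a+a^{2}$ for $|a|\le\frac12$.

\smallskip
\textbf{Claim 1: Line 6 does not increase $\Psi$, and decreases it by at least $\xi/4$ if $t\ne1$.}

We have $t\|d\|_{\infty}\le\frac12$, so the change in $\Psi$ is at most
\[
t(\Lambda C^{T}w-\one)^{T}d+t^{2}\big(\|C\Lambda d\|^{2}+\|d\|^{2}\big)=-(t-t^{2})\big(\|C\Lambda d\|^{2}+\|d\|^{2}\big)\le0.
\]
If $t\ne1$, this is at most $-\frac{t}{2}\|d\|_{\infty}^{2}\le-\xi/4$.

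\smallskip
\textbf{Claim 2: Lines 9--12 decrease $\Psi$ by at least $1/(32m^{2})$.}

The equation in line 4 says that $\Lambda C^{T}(w+C\Lambda d)=\one-d$. After the step with $t=1$, the updated values therefore satisfy
\begin{equation}\label{eq:central}
\lambda_{j}c_{j}^{T}w=1-d_{j}^{2}\in[1-\xi,1]\quad\text{for all }j.
\end{equation}
Summing gives $\|w\|^{2}\le m$, and so $\one^{T}\lambda=\|w\|/\|y\|\le\sqrt{m}/\epsilon$.

Put $b=1/(4m)$ and $h=(\tilde{C}-C)\Lambda\beta$, with the values current in line 9. Then $\|h\|\le\delta b\sqrt{m}/\epsilon=\xi b/\sqrt{m}$, so $|w^{T}h|\le\xi b$. Since $\theta s=C\Lambda\beta+h$ and $w^{T}s\le0$, \eqref{eq:central} gives $\one^{T}\beta\le2\xi b$.

Let $\eta=-\sum_{j\ne l}\beta_{j}$. If $\beta_{l}\ge0$, then
\[
b=2\sum_{j}\max\{\beta_{j},0\}-\one^{T}\beta\le2m\beta_{l}-\one^{T}\beta=2m\eta+(2m-1)\one^{T}\beta.
\]
If $\beta_{l}<0$, then all entries of $\beta$ are negative and $\beta_{l}$ has the least absolute value, so $\eta\ge b/2$. In both cases, $\eta\ge b/(2m)-2\xi b$.

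Lines 10--12 replace $w$ by $w-C\Lambda\beta+\theta s=w+h$. They replace $\tilde{C}\Lambda$ by
\[
\tilde{C}\Lambda\big(I-\diag(\beta)+\beta e_{l}^{T}\big).
\]
The last factor is diagonal apart from its $l$th column, and its $l$th diagonal entry is $1$. Its determinant is thus $\prod_{j\ne l}(1-\beta_{j})$. So the change in $\Psi$ is
\begin{align*}
w^{T}h+\tfrac12\|h\|^{2}-\sum_{j\ne l}\log(1-\beta_{j})&\le2\xi b-\eta+b^{2}\\
&\le b\Big(4\xi-\frac1{2m}+b\Big)=-\frac{1}{32m^{2}}.
\end{align*}
This proves the claim.

\smallskip
By \eqref{eq:budget} and Claim 2, there are at most $1+96m^{3}\log(4m/\epsilon)$ oracle calls. By Claim 1, there are $O(m^{2}\log(m/\epsilon))$ steps with $t\ne1$, and each step with $t=1$ is followed by an oracle call or an exit. Each execution of lines 4--6 or 9--12 takes $O(m^{3})$ operations.
\end{proof}

With one point fewer, the bound $\|y_{i}\|\le1/\sqrt{i+1}$ of the von Neumann algorithm cannot be improved at all. The proof is the usual orthogonality argument, which normally requires the dimension to exceed the number of iterations.

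\begin{prop}\label{prop:few}
($m-1$ points do not help) Let $S=\{s\in\R^{m}:\|s\|\le1,\ e_{m}^{T}s\ge0\}$ and $y_{0}=e_{m}$. For every algorithm that stores $m-1$ points, the weak oracle can answer so that $\|y_{i}\|\ge1/\sqrt{i+1}$ for all $i$.
\end{prop}

\begin{proof}
Since $|C_{i}|<m$, some unit vector $s_{i+1}$ is orthogonal to $C_{i}$, and hence to $y_{i}$. After a change of sign if necessary, it lies in $S$ and is a valid answer. Put $\rho_{i}=\dist(0,\conv(C_{i}))$. For $c\in\conv(C_{i})$ and $t\in[0,1]$,
\[
\|(1-t)c+ts_{i+1}\|^{2}\ge(1-t)^{2}\rho_{i}^{2}+t^{2}\ge(\rho_{i}^{-2}+1)^{-1}.
\]
Thus $\rho_{i+1}^{-2}\le\rho_{i}^{-2}+1$. The result follows from $\rho_{0}=1$.
\end{proof}

\section{Lower bounds with unlimited storage}

We first show that the exponent in Theorem \ref{thm:main} and Corollary \ref{cor:vN} has the right order. The proof adapts the resisting oracle of Nemirovski and Yudin \cite{NY83}.

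\begin{prop}\label{prop:lower}
(Optimality of the rate) Let $m\ge2$ and $k\ge1$. Suppose that a deterministic algorithm is given $y_{0}=e_{m}$ and makes $k(m-1)$ calls to the exact oracle, in directions of its choice. Then there are a polytope $S$ in the unit ball, with $y_{0}\in S$ and $0\in\partial S$, and valid answers $s_{1},\dots,s_{k(m-1)}$, such that
\[
\dist\big(0,\conv\{y_{0},s_{1},\dots,s_{k(m-1)}\}\big)\ge\frac{16^{-k}}{3\sqrt{m}}.
\]
\end{prop}

\begin{proof}
Put $h_{r}=4^{-r}$ and $b^{0}=0\in\R^{m-1}$. We shall choose $b^{1},\dots,b^{k}$ with $b_{j}^{r}=b_{j}^{r-1}\pm2h_{r}$. Then $\|b^{r'}-b^{r}\|_{\infty}\le\frac23h_{r}$ whenever $r'\ge r\ge0$. Let $S$ be the convex hull of $0$, $y_{0}$ and the points
\[
s_{r,j}^{\pm}=h_{r}\big(\pm e_{j},\ h_{r}\mp b_{j}^{r}\big)\qquad(1\le r\le k,\ 1\le j\le m-1),
\]
all of which lie in the unit ball. For a direction $w=(v,t)\in\R^{m-1}\times\R$, let
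\[
\phi_{r}(w)=\min_{j,\pm}w^{T}s_{r,j}^{\pm}=h_{r}\big(h_{r}t-\|v-tb^{r}\|_{\infty}\big).
\]

Divide the calls into $k$ rounds of $m-1$ calls each. Suppose that $w=(v,t)$ is queried in round $r$. Among the indices $j$ for which $b_{j}^{r}$ is still undefined, take one maximizing $|v_{j}-tb_{j}^{r-1}|$, and define $b_{j}^{r}$ so that
\[
|v_{j}-tb_{j}^{r}|=|v_{j}-tb_{j}^{r-1}|+2h_{r}|t|.
\]
Answer with a minimizer of $w^{T}s$ among $y_{0}$ and the points $s_{r',j'}^{\pm}$ defined so far.

We check that this answer remains valid whatever is chosen later. The norm $a=\|v-tb^{r}\|_{\infty}$ is attained at a coordinate that is already defined, and $a\ge2h_{r}|t|$. So the answer has value at most $\phi_{r}(w)\le-h_{r}a/2\le0$. For $r'>r$,
\[
\phi_{r'}(w)\ge-\frac{h_{r}}{4}\Big(\frac{h_{r}}{4}|t|+a+\frac{2h_{r}}{3}|t|\Big)\ge-\frac{h_{r}a}{2}.
\]
Hence the answer minimizes $w^{T}s$ over $S$.

Finally, $w^{*}=(b^{k},1)$ satisfies $\|w^{*}\|\le\sqrt{m}$, $y_{0}^{T}w^{*}=1$, and $\phi_{r}(w^{*})\ge h_{r}^{2}/3\ge16^{-k}/3$ for all $r$. This gives the bound, and shows that $0$ is a vertex of $S$.
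\end{proof}

\begin{rem}\label{rem:greedy}
(Projecting onto the whole hull) Corollary \ref{c or:vN} fails if each $y_{i}$ is instead the projection of $0$ onto the convex hull of all earlier points, even for $m=2$. Let $S=[0,1]\times[-1,1]$, let $k$ be a positive integer, and put
\[
y_{0}=(0,1/k),\qquad s_{j}=(1,-(j-1)/k),\qquad w_{i}=(i,k).
\]
Then $w_{i}^{T}y_{0}=1$, $w_{i}^{T}s_{j}=i-j+1$, and $w_{i}=is_{i}+(k^{2}+i^{2}-i)y_{0}$. It follows that for $i\le k$, the projection of $0$ onto $\conv\{y_{0},s_{1},\dots,s_{i}\}$ is $w_{i}/\|w_{i}\|^{2}$, and that $s_{i+1}$ is a valid answer of the weak oracle there. Thus $\|y_{k}\|=1/(\sqrt{2}\,k)$. This does not conflict with \cite[Theorem 3.6]{Pan14}, which assumes the exact oracle.
\end{rem}

\section{Conclusion}

A linear rate that does not depend on the shape of $S$, found in \cite{Pan14} for the plane, can be obtained in every dimension and for every smooth convex objective. Only the distance reduction and aggregation steps need to change. The optimal order of the rate is reached with $O(m)$ stored points. With the weak oracle, $m$ is exactly the number of stored points at which the dependence on the accuracy drops from $1/\epsilon^{2}$ to $\log(1/\epsilon)$.

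Some questions remain. We do not know whether $m$ points suffice for the optimal rate, and Proposition \ref{prop:few} says nothing about the exact oracle. Our constants are large, and we have not tested the algorithms numerically. For practical use, it would be valuable to replace the exact solution of \eqref{eq:sub} by a few inexpensive updates.

\end{document}
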